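# Sharp Worst-Case Bounds on the Validity Radius of Lyapunov–Schmidt Reduction for Biased Hopfield Networks on Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyapunov–Schmidt reduction replaces the equilibrium equations of a network by a few equations that hold near a singular point. Gupta, Banavar and Bizyaeva recently gave first- and second-order lower bounds on the radius of this neighbourhood. We determine how far such bounds can be improved for biased $\tanh$ Hopfield networks on connected $k$-regular graphs, at the singular points that have the same Jacobian as their unbiased example. We keep their orthogonal splitting, fix $k\ge3$ and a critical gain $u_\star\ge2$, take the worst case over these singular points, and let the number of nodes $n$ be large.

The published bounds then certify a radius $O(n^{-1/2})$, and only $O(n^{-2})$ in their second-order Frobenius form. We prove that the true radius, up to which the implicit map continues and remains locally unique, is $1/(k\tau^2)$ up to absolute constants on every such graph. Here $\tau$ is a computable mixing time of the random walk. If the walk has cutoff at time $T$, the radius is asymptotic to $\pi^2/\bigl(8(k-1/u_\star)T^2\bigr)$. The radius is always $O(1/\log^2 n)$, and non-bipartite Ramanujan graphs attain the best possible constant.

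## Highlights

For the singular points above, with fixed $k\ge3$, fixed $u_\star\ge2$ and large $n$:

- One matrix inversion gives the worst-case validity radius up to an absolute constant.
- The upper bounds concern the implicit map itself, so they limit every validity certificate.
- The leading constant is determined for all graph sequences with cutoff.
- On expanders, the certified radius improves from $O(n^{-1/2})$ to the optimal order $1/\log^2n$.

## 1. Introduction

A local bifurcation analysis is useful only over the parameter range on which it holds. For large networks, it therefore matters how this range depends on the size and structure of the graph.

Explicit lower bounds for Lyapunov–Schmidt reduction were introduced in [2], using the quantitative implicit function theorem of [4], and were applied to networks in [3]. Gupta, Banavar and Bizyaeva [1] then derived second-order bounds in closed form and evaluated them for unbiased Hopfield dynamics on regular graphs. These results are sufficient conditions. When a certified radius shrinks with the size of the network, they do not tell us whether the estimate or the reduction is at fault.

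This article answers that question for a family of singular points in the Hopfield class of [1]. In the unbiased example, the implicit map is identically zero. We allow a bias and consider all singular points with the same Jacobian. At a given critical gain $u_\star$, they are indexed by sign patterns. Let $r_{\mathrm{val}}(\mathcal G)$ be the smallest true validity radius among them. For fixed $k\ge3$, fixed $u_\star\ge2$ and every sufficiently large connected $k$-regular graph, we prove
$$
\frac1{64k\tau^2}\le r_{\mathrm{val}}(\mathcal G)\le\frac{C}{k\tau^2},
$$
where $C$ is absolute and $\tau$ is the mixing time defined in (1). We also prove
$$
r_{\mathrm{val}}(\mathcal G)\le(1+o(1))\,\frac{\pi^2}{8(k-1/u_\star)}\left(\frac{k-2}{k\log_{k-1}n}\right)^2,
$$
with asymptotic equality on non-bipartite Ramanujan graphs. On expanders, the polynomial decay of the published bounds can thus be replaced by a logarithmic one, and no further improvement in order is possible.

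The closest earlier results on the analytic side concern explosion problems. Their thresholds are related to exit times in [5], and they are studied on graphs in [6]. Those problems have a positive nonlinearity and Dirichlet boundary conditions, and so obey a comparison principle. Here the nonlinearity changes sign, and the Lyapunov–Schmidt projection couples all nodes.

We borrow three devices from that literature: test functions for non-existence [7], composing an exit time with the solution of a scalar differential equation (see [8]), and playing an equation against a stability inequality [9]. The link between mixing times and exit times is due to Aldous (see [10]), Peres and Sousi [11], and Oliveira [12]. Our use of a maximal inequality follows Basu, Hermon and Peres [13]. The main new steps are Lemmas 6 and 7, which turn a long exit time into a failure of the reduction.

Section 2 fixes notation and defines the validity radius. Section 3 proves the lower bounds. Section 4 constructs biases at which the reduction fails and proves the main result, Theorem 4. Section 5 compares it with the published bounds. Two supporting proofs appear in the appendices.

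## 2. Background

### 2.1 Notation and Definitions

Throughout, $\mathcal G$ is a connected, simple, undirected $k$-regular graph on $n$ nodes, with $k\ge3$. Its adjacency matrix $A$ has second largest eigenvalue $\lambda_2$. Asymptotic notation refers to sequences of graphs with $n\to\infty$ and with $k$ and $u_\star$ fixed.

Products, inequalities and scalar functions of vectors are taken entrywise, and scalars are identified with constant vectors. We write $\mathbb Ev=\frac1n\sum_iv_i$ and $v_+=\max\{v,0\}$. Define
$$
Q=\frac Ak,\quad L=I-Q,\quad \Pi=\frac{\mathbf 1\mathbf 1^\top}{n},\quad H=L+\Pi,\quad \tau=\|H^{-1}\|_\infty, \tag{1}
$$
where the matrix norm is the largest absolute row sum. The matrix $H$ is positive definite, with least eigenvalue $\gamma=\min\{1,1-\lambda_2/k\}$. Since $H\mathbf 1=\mathbf 1$, we have $\tau\ge1$.

For every vector $v$ we have $\mathbb ELv=0$. If $F$ is convex and differentiable, its tangent-line inequality and the triangle inequality give, respectively,
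$$
LF(v)\le F'(v)\,Lv,\qquad L|v|\le|Lv|. \tag{2}
$$

### 2.2 Random Walks

Let $(X_j)$ be the random walk with transition matrix $Q$. Up to absolute constants, $\tau$ is the total-variation mixing time of its continuous-time version [10, Theorem 4.6]. Our proofs use only definition (1).

Put $\Delta(j)=\frac12\|Q^j-\Pi\|_\infty$. A sequence of graphs has *cutoff at time* $T=T_n$ if, for each $\kappa\in(0,1)$,
$$
\Delta(\lfloor(1-\kappa)T\rfloor)\to1,\qquad \Delta(\lceil(1+\kappa)T\rceil)\to0 .
$$
For a nonempty proper set of nodes $B$, the mean exit time $h$ satisfies $Lh=1$ on $B$ and $h=0$ elsewhere. Its largest entry is denoted by $h_{\max}$.

**Lemma 1.**

1. $\tau\to\infty$ as $n\to\infty$.
2. $H^{-1}v\ge-24\tau\,\mathbb Ev$ for every $v\ge0$.
3. Under cutoff at time $T$, we have $\tau=O(T)$ and $\gamma T\to\infty$.

These are versions of standard facts. They are proved in Appendix A.

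**Theorem 1** (Starr's inequality; see [13, Theorem 2.3]). *Every $v\in\mathbb R^n$ satisfies $\mathbb E\bigl[\sup_{j\ge0}|Q^{2j}v|^2\bigr]\le4\,\mathbb Ev^2$.*

### 2.3 Lyapunov–Schmidt Reduction

We study the Hopfield network with unit damping,
$$
\dot x=\Phi(x,u)=-x+uA\tanh(x)+b. \tag{3}
$$
The unbiased singular point of [1] has Jacobian $Q-I$. An equilibrium $(x_\star,u_\star)$ of (3) has this Jacobian exactly when $\cosh^2(x_{\star,i})=ku_\star$ for all $i$. Given $u_\star\ge1/k$, define $a\ge0$, $g$ and $\theta$ by
$$
g=\cosh^2a=ku_\star,\qquad \theta=\tanh a,\qquad\text{so that}\quad k\theta^2=k-1/u_\star .
$$
The singular points in question are then
$$
x_\star=as,\qquad b=as-g\theta\,Qs,\qquad s\in\{-1,1\}^n. \tag{4}
$$
They all satisfy [1, Assumption 1]. The bias stays fixed as $u$ varies.

Let the columns of $W$ be an orthonormal basis of $\mathbf 1^\perp$, and write $x=\alpha\mathbf 1/\sqrt n+W\beta$. The reduction eliminates $\beta$ by solving the complementary equation
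$$
W^\top\Phi\bigl(\alpha\mathbf 1/\sqrt n+W\beta,\,u\bigr)=0. \tag{5}
$$

**Definition 1.** The reduction is *valid to radius $r$* if there is a continuous map $\beta=\varphi(\alpha,u)$ on the open disc $\mathcal B((\alpha_\star,u_\star),r)$, with $\varphi(\alpha_\star,u_\star)=\beta_\star$, whose graph is the full solution set of (5) in some open neighbourhood of that graph. Let $r_{\mathrm{val}}(\mathcal G,s)$ be the supremum of such $r$, and set
$$
r_{\mathrm{val}}(\mathcal G)=\min_{s\in\{-1,1\}^n}r_{\mathrm{val}}(\mathcal G,s).
$$

The conditions in [1–3] make the $\beta$-derivative of (5) invertible along the implicit map. Every radius $r_\parallel$ they certify is therefore at most $r_{\mathrm{val}}(\mathcal G,s)$. Definition 1 does not prescribe the size or shape of the transverse neighbourhood, so our upper bounds hold for every choice of $r_\perp$ and of transverse norm.

## 3. Mixing-Time Bounds on the Domain of Validity

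We first rewrite (5) so that its nonlinearity acts on each node separately. For $u>0$, put
$$
\varepsilon=k(u_\star-u),\qquad m=\frac{\alpha-\alpha_\star}{\sqrt n},\qquad w=g\theta s-(g-\varepsilon)\tanh(x).
$$
The map $(x,u)\mapsto(w,\varepsilon)$ is a diffeomorphism onto its image and sends the singular point to the origin. On the convex set $\Omega=\{(t,\varepsilon):|g\theta-t|<g-\varepsilon\}$, define
$$
\xi=\frac{g\theta-t}{g-\varepsilon},\qquad D=(g-\varepsilon)(1-\xi^2),\qquad f_\varepsilon(t)=t-a+\operatorname{artanh}\xi .
$$
A subscript $i$ means evaluation at $t_i=s_iw_i$. Thus $\xi_i=\tanh(s_ix_i)$ and $D_i=ku\operatorname{sech}^2(x_i)$. Differentiation gives
$$
f_\varepsilon'=1-\frac1D,\quad f_\varepsilon''=\frac{2\xi}{D^2},\quad \partial_\varepsilon f_\varepsilon=\frac\xi D,\quad \partial_tD=2\xi,\quad\partial_\varepsilon D=-1-\xi^2. \tag{6}
$$

**Lemma 2.** *The solutions of (5) at given $(\alpha,u)$, with $u>0$, correspond to the solutions of*
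$$
Hw+m=s\,f_\varepsilon(sw). \tag{7}
$$
*The $w$-derivative of the left side minus the right side is*
$$
\mathcal J=H-\operatorname{diag}\bigl(f'_\varepsilon(t_i)\bigr)=\operatorname{diag}(1/D_i)-Q+\Pi. \tag{8}
$$

*Proof.* Abbreviate $f=f_\varepsilon(sw)$. The definitions give $x-as=sf-w$ and
$$
\Phi=-(x-as)-Qw=Lw-sf.
$$
Equation (5) says that $\Phi$ is constant, that is, $Lw=sf-\mathbb E[sf]$. Prescribing $\alpha$ says that $\mathbb Ew+m=\mathbb E[sf]$. These are the mean-zero part and the mean of (7). Formula (8) follows from (6). ∎

**Lemma 3.** *If $|t|+|\varepsilon|\le1/4$, then $(t,\varepsilon)\in\Omega$ and*
$$
|f'_\varepsilon(t)|\le4(|t|+|\varepsilon|),\qquad |f_\varepsilon(t)|\le2t^2+2|\varepsilon|.
$$
*Near the origin,*
$$
f_\varepsilon(t)=\theta(\varepsilon+t^2)+O\bigl(|t|^3+|\varepsilon t|+\varepsilon^2\bigr). \tag{9}
$$

*Proof.* Membership of $\Omega$ follows from $g(1-\theta)=1/(1+\theta)>1/2$. At the origin, $f=0$, $\xi=\theta$ and $D=1$, so (6) gives (9). It also gives $|D-1|\le2(|t|+|\varepsilon|)$, whence $D\ge1/2$. This yields the bound on $f'_\varepsilon$ and $|\partial_\varepsilon f_\varepsilon|\le2$. Integrate first in $t$ and then in $\varepsilon$ to bound $f_\varepsilon$. ∎

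By (9), the reduced equation $\mathbb E[sf]=0$ has leading part $\theta(\mathbb Es)(\varepsilon+m^2)$. The singular point is thus a nondegenerate saddle-node whenever $a>0$ and $\mathbb Es\ne0$.

Our first bound is a Kantorovich-type estimate in the maximum norm.

**Theorem 2.** *Let $u_\star\ge1/k$ and let $s$ be any pattern. For $|m|<1/(16\tau)$ and $|\varepsilon|<1/(64\tau^2)$, equation (7) has exactly one solution with $\|w\|_\infty\le1/(8\tau)$, and it depends smoothly on $(m,\varepsilon)$. In particular,*
$$
r_{\mathrm{val}}(\mathcal G)\ge\frac1{64k\tau^2}.
$$

*Proof.* Consider $w\mapsto-m+H^{-1}\bigl(sf_\varepsilon(sw)\bigr)$ on the stated cube. By Lemma 3, its values have norm less than
$$
\frac1{16\tau}+\tau\Bigl(\frac2{64\tau^2}+\frac2{64\tau^2}\Bigr)=\frac1{8\tau},
$$
and its derivative has norm at most $4\tau\bigl(\frac1{8\tau}+\frac1{64\tau^2}\bigr)\le\frac9{16}$. It therefore has a unique fixed point, which is interior and smooth in the parameters. Finally, a disc of radius $r$ lies in $\{|\varepsilon|<kr,\ |m|<r/\sqrt n\}$. ∎

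### 3.1 The Constant under Cutoff

The scalar equation $z'=\omega^2+z^2$, $z(0)=0$, blows up at time $\pi/(2\omega)$. The next proof shows that the reduction stays valid as long as the walk mixes before the corresponding blow-up time.

**Theorem 3.** *Fix $u_\star>1/k$. Under cutoff at time $T$,*
$$
r_{\mathrm{val}}(\mathcal G)\ge(1-o(1))\,\frac{\pi^2}{8k\theta^2T^2}.
$$

*Proof.* Fix $0<\omega_0<\omega_1<\omega_2<\pi/2$, and $\kappa\in(0,1)$ with $(1+\kappa)\omega_1<\omega_2$. Set
$$
K=\omega_1\tan\omega_2,\qquad \varepsilon_1=\frac{\omega_0^2}{2\theta^2T^2},\qquad \mathcal C=\{w:\theta\|w\|_\infty\le K/T\}.
$$
We claim that, for large $n$ and $|m|,|\varepsilon|\le\varepsilon_1$, no solution of (7) lies on $\partial\mathcal C$. All estimates below are uniform in $s$, $m$ and $\varepsilon$.

Let $w\in\mathcal C$ be a solution. By (9), $f=\theta(\varepsilon+w^2)+O(T^{-3})$. Hence, by Lemma 1,
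$$
\mathbb Ew^2\le\gamma^{-2}\,\mathbb E(sf-m)^2=O(\gamma^{-2}T^{-4})=o(T^{-2}).
$$
Put $z=\theta|w|$ and $\omega=\omega_1/T$. From $Lw=sf-\mathbb E[sf]$ and (2), for large $n$,
$$
Lz\le2\theta^2\varepsilon_1+z^2+o(T^{-2})\le\omega^2+z^2 .
$$

Let $\lambda=2K/T$ and $\Psi(y)=\exp\bigl(\frac\lambda\omega\arctan\frac y\omega\bigr)$. Then
$$
\Psi'=\frac{\lambda\Psi}{\omega^2+y^2},\qquad \Psi''=\frac{\lambda(\lambda-2y)\Psi}{(\omega^2+y^2)^2}.
$$
Thus $\Psi$ is convex on $[0,K/T]$, and (2) gives the linear inequality $(1-\lambda)\Psi(z)\le Q\Psi(z)$. On this interval $\Psi(y)=1+O(Ty)$, so $\|\Psi(z)\|_\infty=O(1)$ and $\mathbb E\Psi(z)=1+o(1)$. Iterating $j=\lceil(1+\kappa)T\rceil$ times yields
$$
\Psi(z)\le(1-\lambda)^{-j}\bigl(\mathbb E\Psi(z)+2\Delta(j)\|\Psi(z)\|_\infty\bigr)=e^{2K(1+\kappa)}+o(1).
$$
It follows that $\arctan(z/\omega)\le(1+\kappa)\omega_1+o(1)<\omega_2$. Hence $z<K/T$, which proves the claim.

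On $\mathcal C$ we have $|f'_\varepsilon|=O(1/T)=o(\gamma)$, so $\mathcal J$ is positive definite there. Since $\mathcal C$ is convex, it contains at most one solution. The set of parameters in the square $|m|,|\varepsilon|\le\varepsilon_1$ with a solution in $\mathcal C$ is closed and contains the origin. It is relatively open by the claim and the implicit function theorem, so it is the whole square.

Thus $r_{\mathrm{val}}(\mathcal G)\ge\varepsilon_1/k$ for large $n$. Let $\omega_0\uparrow\pi/2$. ∎

## 4. Breakdown of the Reduction on Regular Graphs

We now construct patterns $s$ for which the reduction fails on the segment $\alpha=\alpha_\star$, $u<u_\star$.

**Assumption 1.** The degree $k\ge3$ and the critical gain $u_\star\ge2$ are fixed.

This assumption holds throughout the section. It gives $g\ge2k\ge6$, and hence $\theta^2\ge5/6$ and $a>3/2$.

**Lemma 4.** *Suppose $0<\varepsilon_1\le1/4$ and $\varepsilon_1<k\,r_{\mathrm{val}}(\mathcal G,s)$. Then (7) with $m=0$ has a continuous solution $w(\varepsilon)$ on $[0,\varepsilon_1]$, with $w(0)=0$, along which $\mathcal J$ is positive semidefinite.*

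The proof is in Appendix B. We next record how $f_\varepsilon$ behaves as long as no node has changed sign. Let
$$
\Omega_+=\{(t,\varepsilon)\in\Omega:\ \xi\ge0,\ 0\le\varepsilon\le1/4\}.
$$

**Lemma 5.** *On $\Omega_+$, we have $f_\varepsilon(t)\ge0$ and $-1\le t\le D\le g$. For each $\theta'\in(0,\theta)$ there are $\varepsilon_0,C'>0$ such that*
$$
qt-f_\varepsilon(t)\le-\theta'\varepsilon+\frac{q^2}{4\theta'}+C'|q|^{5/2} \tag{10}
$$
*for all $q\in\mathbb R$ and all $(t,\varepsilon)\in\Omega_+$ with $\varepsilon\le\varepsilon_0$.*

*Proof.* The bounds on $t$ follow from the identity
$$
t=\varepsilon-\frac1{1+\theta}+\frac D{1+\xi}.
$$
By (6), $f_\varepsilon\ge f_0$ on $\Omega_+$, and $f_0$ is strictly convex there with minimum $f_0(0)=0$.

By (9), there is $\eta>0$ such that $f_\varepsilon(t)\ge\theta'(\varepsilon+t^2)$ whenever $|t|\le\eta$ and $0\le\varepsilon\le\eta$. Completing the square gives (10) in this range.

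For $|t|>\eta$, we have $f_\varepsilon(t)\ge2c$ for some constant $c>0$. If $\varepsilon\le c$, then
$$
qt-f_\varepsilon(t)+\theta'\varepsilon\le g|q|-c\le c^{-3/2}(g|q|)^{5/2}.
$$
Take $\varepsilon_0=\min\{\eta,c\}$. ∎

### 4.1 Test Vectors

The next lemma reduces the upper bound to a linear problem on the graph.

**Lemma 6.** *Along a sequence of graphs, suppose that vectors $\psi,q\in\mathbb R^n$ and positive numbers $\sigma\to0$ satisfy*
$$
H\psi=q\psi,\quad \mathbb E|\psi|=1,\quad \mathbb E\bigl[|\psi|q^2\bigr]\le\sigma^2,\quad \mathbb E\bigl[|\psi||q|^{5/2}\bigr]=o(\sigma^2).
$$
*Choose a pattern $s$ with $s\psi=|\psi|$. Then*
$$
r_{\mathrm{val}}(\mathcal G,s)\le(1+o(1))\frac{\sigma^2}{4k\theta^2}.
$$

*Proof.* Otherwise there are $\kappa>0$ and a subsequence on which Lemma 4 applies with $\varepsilon_1=(1+\kappa)\sigma^2/(4\theta^2)$. Pairing (7) with $\psi$ gives, along the branch,
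$$
\mathbb E\bigl[|\psi|f\bigr]=\mathbb E\bigl[|\psi|\,qt\bigr],\qquad t=sw. \tag{11}
$$

We first show that, for large $n$, no node changes sign. Suppose instead that $\varepsilon\le\varepsilon_1$ is the first value at which some $x_i$ vanishes. Every $(t_j,\varepsilon)$ then lies in $\Omega_+$. Hence $f\ge0$, $\|w\|_\infty\le g$ and $|w_j|\le1+D_j$. Also $x-as=sf-w=\mathbb Ew-Qw$, so
$$
a\le|\mathbb Ew|+|(Qw)_i|. \tag{12}
$$

*The first term of (12).* By Cauchy–Schwarz, $\mathbb E|H\psi|\le\sigma$, and (11) gives $\mathbb E[|\psi|f]\le g\sigma$. Using (2) and $L\psi=H\psi-\mathbb EH\psi$,
$$
\mathbb E\bigl|L|\psi|\bigr|=2\,\mathbb E(L|\psi|)_+\le2\,\mathbb E|L\psi|\le4\sigma .
$$
Pair the identity $\mathbb Ew=sf-Lw$ with $|\psi|$ to obtain $|\mathbb Ew|\le5g\sigma=o(1)$.

*The second term of (12).* Let $\bar D=\frac1k\sum_{j\sim i}D_j$ and $v=e_i+\frac1k\sum_{j\sim i}D_je_j$. Since $v\ge0$, we have $v^\top Qv\ge2\bar D/k$. Hence, by (8),
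$$
0\le v^\top\mathcal Jv\le\frac1{D_i}-\frac{\bar D}k+\frac{(1+g)^2}n .
$$
As $x_i=0$, we have $D_i=g-\varepsilon$. Thus $\bar D\le1/u_\star+o(1)$, and
$$
|(Qw)_i|\le1+\bar D\le\tfrac32+o(1).
$$

Now (12) contradicts $a>3/2$. No node changes sign, so (10) applies at $\varepsilon=\varepsilon_1$. Averaging it with weight $|\psi|$ and using (11) gives
$$
\theta'\varepsilon_1\le\frac{\sigma^2}{4\theta'}+o(\sigma^2).
$$
For $\theta'$ close enough to $\theta$, this contradicts the choice of $\varepsilon_1$. ∎

### 4.2 Test Vectors from Exit Times

Choosing $\psi$ directly is difficult, because $q=H\psi/\psi$ can be large where $\psi$ changes sign. We instead build the potential from an exit time and obtain $\psi$ from a variational problem.

**Lemma 7.** *Along a sequence of graphs, let $B$ have density $\delta=|B|/n\le1/9$. Suppose that $h_{\max}\to\infty$ and that*
$$
\zeta:=\delta\,\bigl(830\,\tau/h_{\max}+6\bigr)
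$$
*stays bounded. Then*
$$
r_{\mathrm{val}}(\mathcal G)\le(1+o(1))\,\frac{(1+\zeta)^2\pi^2}{8k\theta^2h_{\max}^2}.
$$

*Proof.* For $0\le\omega<\pi/(2h_{\max})$, let $U=\omega\tan(\omega h)$. Since $Lh=1$ on $B$ and $Lh\le0$ elsewhere, (2) gives
$$
LU^p\le F_p:=p\,\mathbf 1_BU^{p-1}(\omega^2+U^2),\qquad p\in\{1,\tfrac32\}. \tag{13}
$$

*Step 1: choice of $\omega$ and $\psi$.* The quantity
$$
\max_{v\ne0}\frac{2\,\mathbb E[Uv_+^2]}{\mathbb E[vHv]}
$$
is continuous in $\omega$ and vanishes at $\omega=0$. Testing on a coordinate vector shows that it diverges as $\omega\uparrow\pi/(2h_{\max})$. Fix $\omega$ at which it equals one. Then
$$
\mathbb E[vHv]\ge2\,\mathbb E[Uv_+^2]\qquad\text{for all }v, \tag{14}
$$
with equality at some $\psi\ne0$. Both sides are $C^1$ in $v$, so
$$
H\psi=2U\psi_+=q\psi,\qquad q:=2U\,\mathbf 1_{\{\psi>0\}}.
$$
In particular $\psi_+\ne0$, and we normalise $\mathbb E\psi_+=1$. Put
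$$
Y_p=\mathbb E\bigl[\psi_+(U/\omega)^p\bigr],\qquad Y_0=1,\qquad \mu=\mathbb E\psi=\mathbb EH\psi=2\omega Y_1 .
$$
Lemma 1(2) gives $\psi\ge-24\tau\mu$.

*Step 2: unweighted moments.* Since $U$ is supported on $B$, Hölder's inequality gives $\mathbb EU\,\mathbb EU^2\le\delta\,\mathbb EU^3$. Apply (14) to $v=U-\mathbb EU$, and use $v_+^2\ge U^2-2U\,\mathbb EU$ together with (13):
$$
(2-4\delta)\,\mathbb EU^3\le\mathbb E[ULU]\le\mathbb EU^3+\omega^2\,\mathbb EU .
$$
Write $\mathbb EU^3=\delta N^3$. By Hölder's inequality again, $\mathbb EU^p\le\delta N^p$ for $0<p\le3$. Thus $(1-4\delta)N^2\le\omega^2$, and so $N\le2\omega$. For $p\in\{1,\frac32\}$ it follows that
$$
\mathbb EU^p\le3\delta\omega^p,\qquad \mathbb EF_p\le11\delta\omega^{p+1}. \tag{15}
$$

*Step 3: weighted moments.* Pair $H\psi=2U\psi_+$ with $U^p$. Because $\mathbb ELU^p=0$ and $\psi+24\tau\mu\ge0$,
$$
\begin{aligned}
2\,\mathbb E[\psi_+U^{p+1}]&=\mathbb E\bigl[(\psi+24\tau\mu)\,LU^p\bigr]+\mu\,\mathbb EU^p\\
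&\le\mathbb E[\psi_+F_p]+24\tau\mu\,\mathbb EF_p+\mu\,\mathbb EU^p .
\end{aligned}
$$
Divide by $\omega^{p+1}$, and use (15) and $528\,\omega\le830/h_{\max}$. This gives
$$
(2-p)\,Y_{p+1}\le p\,Y_{p-1}+\zeta Y_1 .
$$
Taking $p=1$ and using $Y_1\le\sqrt{Y_2}$ yields $Y_2\le(1+\zeta)^2$. Taking $p=3/2$ then yields $Y_{5/2}=O(1)$.

*Step 4: conclusion.* We have $\mu\le2\omega(1+\zeta)\to0$ and $\mathbb E|\psi|=2-\mu$. Moreover $\mathbb E[|\psi|q^p]=(2\omega)^pY_p$ for $p>0$, and $2\omega<\pi/h_{\max}$. Lemma 6 therefore applies to $\psi/(2-\mu)$ with
$$
\sigma^2=\frac{\pi^2(1+\zeta)^2}{(2-\mu)\,h_{\max}^2}.
$$
This is the stated bound. ∎

### 4.3 The Worst-Case Radius

It remains to find small sets with long exit times. Put
$$
T_0=\frac k{k-2}\log_{k-1}n .
$$

**Theorem 4.** *Consider the singular points (4) under Assumption 1.*

*(a) There is an absolute constant $C$ such that every connected $k$-regular graph with $n\ge n_0(k,u_\star)$ satisfies*
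$$
\frac1{64k\tau^2}\le r_{\mathrm{val}}(\mathcal G)\le\frac C{k\tau^2}.
$$

*(b) Along every sequence with cutoff at time $T$,*
$$
r_{\mathrm{val}}(\mathcal G)=(1+o(1))\frac{\pi^2}{8k\theta^2T^2}.
$$

*(c) Along every sequence of connected $k$-regular graphs,*
$$
r_{\mathrm{val}}(\mathcal G)\le(1+o(1))\frac{\pi^2}{8k\theta^2T_0^2}.
$$

*Proof.* The lower bounds are Theorems 2 and 3.

*(a)* It suffices to prove an asymptotic bound with an absolute constant along every sequence. We split the sequence into two cases.

Suppose $\gamma\le6/\tau$. Take an eigenvector $\psi$ of $H$ with eigenvalue $\gamma$, and apply Lemma 6 with $q=\gamma$ and $\sigma=6/\tau$. This gives $r_{\mathrm{val}}\le(9+o(1))/(k\theta^2\tau^2)$.

Suppose $\gamma>6/\tau$. Choose $v$ with $\|Hv\|_\infty=1$ and $\|v\|_\infty=\tau$, and let $B=\{|v|>3/\gamma\}$. This set is nonempty. Its density is at most $1/9$, because $\mathbb Ev^2\le\gamma^{-2}$.

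Since $|Lv|\le2$, we have $L(|v|-2h)\le0$ on $B$. The maximum principle gives $\tau\le3/\gamma+2h_{\max}$, so $h_{\max}\ge\tau/4$. Lemma 7 now applies with $\zeta\le370$. As $\theta^2\ge5/6$, both cases give (a).

*(b)* Fix $\kappa\in(0,1)$, and set $j=\lfloor(1-\kappa)T\rfloor$ and $\eta=1-\Delta(j)\to0$. By the definition of total variation, there are a node $o$ and a set $S$ with
$$
|S|/n\le\eta,\qquad (Q^j\mathbf 1_S)(o)\ge1-\eta.
$$
Let $B=\{\sup_{i\ge0}Q^i\mathbf 1_S>1/2\}$. Theorem 1, applied to $\mathbf 1_S$ and $Q\mathbf 1_S$, and Chebyshev's inequality give $\delta\le32\eta$.

For the walk started at $o$, the process
$$
1-(Q^{j-i}\mathbf 1_S)(X_i),\qquad 0\le i\le j,
$$
is a nonnegative martingale with mean at most $\eta$. It is at least $1/2$ whenever $X_i\notin B$. By Doob's inequality, the walk leaves $B$ by time $j$ with probability at most $2\eta$. Hence $h_{\max}\ge(1-2\eta)j$.

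Lemma 1(3) now gives $\zeta\to0$. Apply Lemma 7 and let $\kappa\downarrow0$.

*(c)* If $\tau\ge\sqrt C\,T_0$, part (a) gives $r_{\mathrm{val}}\le1/(kT_0^2)$, which suffices. We may thus assume $\tau=O(T_0)$.

Fix a node $o$, let $\ell=\lfloor\log_{k-1}(n/\log n)\rfloor$, and take $B=\{\operatorname{dist}(o,\cdot)<\ell\}$. Then $\delta\le3/\log n$. The function
$$
\phi(j)=j+\frac{2(k-1)}{k(k-2)}(k-1)^{-j}
$$
is increasing on the nonnegative integers, with $\phi(0)\le2$. It satisfies
$$
\phi(1)-\phi(0)=\tfrac{k-2}k,\qquad \tfrac1k\phi(j-1)+\tfrac{k-1}k\phi(j+1)-\phi(j)=\tfrac{k-2}k\quad(j\ge1).
$$
Every node other than $o$ has a neighbour closer to $o$. Therefore $\phi(\operatorname{dist}(o,X_i))-\frac{k-2}k\,i$ is a supermartingale. Optional stopping at the exit from $B$ gives
$$
h_{\max}\ge\tfrac k{k-2}(\ell-2)=(1-o(1))T_0.
$$
Again $\zeta\to0$, and Lemma 7 completes the proof. ∎

**Corollary 1.** *Under Assumption 1, asymptotic equality holds in Theorem 4(c) on non-bipartite Ramanujan graphs. It also holds in probability on uniformly random $k$-regular graphs.*

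*Proof.* Every sequence of non-bipartite $k$-regular Ramanujan graphs has cutoff at time $T_0$ [14, Theorem 1]. Random $k$-regular graphs have cutoff at the same time with high probability [15]. Apply Theorem 4(b). ∎

## 5. Comparison with the First- and Second-Order Bounds

The second-order conditions of [1] include
$$
\tfrac12K_{uu}r_\parallel^2+K_{uv}r_\parallel r_\perp+\tfrac12K_{vv}r_\perp^2<\frac{r_\perp}{M_\perp}-M_\parallel r_\parallel , \tag{16}
$$
and the first-order condition of [3, Theorem 3.3] is
$$
L_\parallel r_\parallel+L_\perp r_\perp<\frac{r_\perp}{M_\perp}-M_\parallel r_\parallel . \tag{17}
$$
At the points (4), $M_\parallel=\theta\|W^\top As\|_2$ and $M_\perp=\|(W^\top LW)^{-1}\|$. The constant $K_{vv}$ bounds the second $\beta$-derivative of (5), and $L_\perp$ bounds the change in its first $\beta$-derivative. The remaining constants are nonnegative.

**Theorem 5.** *Under Assumption 1, each graph has a pattern $s$ for which the certified radii obey the following bounds as $n\to\infty$.*

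| Condition | Norm | Upper bound on the certified $r_\parallel$ |
|---|---|---|
| (16) | Frobenius | $(1+o(1))/(\theta^2n^2)$ |
| (16) | spectral | $(1+o(1))\,\gamma^2/(4\theta^2\sqrt n)$ |
| (17) | either | $O(n^{-1/2})$ |

*Proof.* The average of $\|W^\top As\|_2^2$ over all patterns is $\|W^\top A\|_F^2=k(n-k)$. Choose $s$ with $M_\parallel\ge\theta\sqrt{k(n-k)}$. Maximising over $r_\perp$ in (16) gives
$$
r_\parallel<\frac1{2M_\parallel M_\perp^2K_{vv}}.
$$
At the singular point, $\mathrm D_x^2\Phi[v,v]=-2\theta\,Q(sv^2)$.

For the Frobenius norm, the identity in [1, Appendix B] gives
$$
K_{vv}\ge\frac{2\theta}k\sqrt{k(n-k)(1-2/n)}.
$$
Also $M_\perp^2\ge(n-1)/4$, since $\|L\|_2\le2$. This proves the first row.

For the spectral norm, testing on $v=e_i-\mathbf 1/n$ gives $K_{vv}\ge(2\theta-o(1))/\sqrt k$. For large $n$ we have $M_\perp=1/\gamma$, which proves the second row.

Condition (17) forces $L_\perp<1/M_\perp\le2$ and $r_\parallel<2r_\perp/M_\parallel$. If $r_\perp>a$, the transverse ball contains the state $x_\star-as_i(e_i-\mathbf 1/n)$. At that state and $u=u_\star$, the Jacobian has changed by $(g-1)Qe_ie_i^\top+o(1)$ in spectral norm. Hence
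$$
L_\perp\ge\frac{g-1}{\sqrt k}-o(1)>2,
$$
a contradiction. Thus $r_\perp\le a$, and the third row follows. ∎

Integrating $\|e^{-tH}\|_\infty\le\min\{2,\sqrt n\,e^{-\gamma t}\}$ over $t\ge0$ shows that $\tau=O(\gamma^{-1}\log n)$. In the worst case over patterns, Theorem 2 therefore improves the spectral second-order bound by a factor of order at least $\sqrt n/\log^2n$ on every large graph. On expanders it certifies order $1/\log^2n$. The improvement uses a box as the transverse uniqueness region, in place of a Euclidean ball. By Theorem 4(a), any further change of method can gain at most an absolute constant.

**Remark 1 (Role of the gain).** Some lower bound on $u_\star$ is necessary in Theorem 4. Suppose $\lambda_2>0$ and $0<u<1/\lambda_2$. Then $D_i\le ku$, so (8) is positive definite everywhere and (7) has at most one solution. A solution exists by Brouwer's theorem, applied to $x=as+m+(\Pi-Q)w(x)$. Hence
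$$
r_{\mathrm{val}}(\mathcal G)\ge\min\{u_\star,\ 1/\lambda_2-u_\star\}\qquad\text{when }u_\star<1/\lambda_2 .
$$
This is a monotonicity argument of the kind mentioned in [1], and it covers the unbiased pitchfork. For $1/\lambda_2\le u_\star<2$, Theorems 2 and 3 still hold, but we have not proved matching upper bounds.

**Remark 2 (Scope of the upper bounds).** Theorem 4 concerns the worst pattern, and other patterns can have larger radii. The failure it detects is that of the implicit map for the orthogonal splitting (5). It need not occur at an equilibrium of (3).

## Appendix A. Proof of Lemma 1

*(1)* Let $v=\operatorname{dist}(o,\cdot)$. Then $\|Lv\|_\infty\le1$ and $v-\mathbb Ev=H^{-1}Lv$. The diameter is therefore at most $2\tau$, and at fixed degree it diverges with $n$.

*(2)* The matrix $R=(I+8\tau L)^{-1}$ is symmetric and stochastic. It satisfies $R-\Pi=H^{-1}(I-R)/(8\tau)$, so $\|R-\Pi\|_\infty\le1/4$. Any two rows therefore satisfy $\sum_l\min\{R_{il},R_{jl}\}\ge3/4$. By symmetry and Cauchy–Schwarz,
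$$
(R^2)_{ij}\ge\sum_l\min\{R_{il},R_{jl}\}^2\ge\frac9{16n}.
$$
Thus $R^2=\frac12\Pi+\frac12R'$ with $R'$ doubly stochastic. It follows that $R^j-\Pi\ge-2^{-\lfloor j/2\rfloor}\Pi$ entrywise. Summing a geometric series on each eigenspace gives
$$
H^{-1}=\Pi+8\tau\sum_{j\ge1}(R^j-\Pi)\ge-24\tau\,\Pi .
$$

*(3)* Let $j=\lceil2T\rceil$. For large $n$, $\|(Q-\Pi)^j\|_\infty=2\Delta(j)\le1/2$, and every power of $Q-\Pi$ has norm at most $2$. The series $H^{-1}=\sum_{i\ge0}(Q-\Pi)^i$ gives $\tau\le4j$. By part (1), $T\to\infty$, and so $\tau=O(T)$.

Finally, $1-\gamma$ is an eigenvalue of $Q-\Pi$. Hence $(1-\gamma)^j\le2\Delta(j)\to0$, which forces $\gamma T\to\infty$. ∎

## Appendix B. Proof of Lemma 4

The lemma is an instance of the homotopy invariance of critical groups [16]. We give a direct argument.

Definition 1 and Lemma 2 provide the branch $w(\varepsilon)$. For $m=0$, the solutions of (7) are the critical points of
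$$
E_\varepsilon(w)=\tfrac12w^\top Hw-\sum_i\int_0^{s_iw_i}f_\varepsilon(t)\,dt,
$$
whose Hessian is $\mathcal J$. Put
$$
G_\varepsilon(v)=E_\varepsilon(w(\varepsilon)+v)-E_\varepsilon(w(\varepsilon)).
$$
By local uniqueness and compactness, there is $\eta>0$ such that $0$ is the only critical point of $G_\varepsilon$ in $\|v\|_2\le\eta$, for all $\varepsilon\in[0,\varepsilon_1]$.

Let $\mathcal M$ be the set of $\varepsilon$ for which $0$ is a local minimiser. Such a minimiser is strict, because it is an isolated critical point. We have $0\in\mathcal M$, since $H$ is positive definite.

*$\mathcal M$ is open.* If $\varepsilon\in\mathcal M$, then $G_\varepsilon>0$ on a small sphere about $0$. This persists for nearby parameters. The minimum over the enclosed ball is then attained at an interior critical point, which must be $0$.

*$\mathcal M$ is closed.* Let $\varepsilon'\notin\mathcal M$. Choose $c>0$, a closed ball $N$ about $0$ of radius less than $\eta/2$, and $v_0\in N$ such that
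$$
\|\nabla G_{\varepsilon'}\|_2>c\ \text{ on }\ \eta/2\le\|v\|_2\le\eta,\qquad G_{\varepsilon'}<c\eta/2\ \text{ on }N,\qquad G_{\varepsilon'}(v_0)<0 .
$$
These inequalities persist for $\varepsilon$ near $\varepsilon'$. Along the descent flow of $G_\varepsilon$, crossing the shell lowers $G_\varepsilon$ by more than $c\eta/2$. A trajectory starting in $N$ therefore does exactly one of the following:

- it enters $\{G_\varepsilon<0\}$ while $\|v\|_2<\eta$;
- it remains in $\{\|v\|_2<\eta,\ G_\varepsilon\ge0\}$ and converges to $0$.

The starting points of the first kind form a relatively open subset of $N$ containing $v_0$. Those of the second kind include $0$. If $\varepsilon\in\mathcal M$, then $0$ is asymptotically stable, so the second set is relatively open as well. This contradicts the connectedness of $N$. Hence $\varepsilon\notin\mathcal M$.

Thus $\mathcal M=[0,\varepsilon_1]$, and $\mathcal J$ is positive semidefinite along the branch. ∎
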